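\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\khapp}{\mathit{khapp}}
\newcommand{\kreg}{\mathit{kreg}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Approximating the Happiness of Regret Minimizing Sets:\\ An ETH-Tight Scheme in Every Fixed Dimension $d\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-Regret Minimizing Set ($k$-RMS) consists of $r$ records, chosen from $n$ records with $d$ attributes, whose best score is as large a fraction as possible of the $k$-th best score in the database under every nonnegative linear utility function. This fraction, capped at $1$, is the happiness ratio. Luenam, Chen and Wong proved that it is NP-hard to approximate when $d$ is unrestricted, and gave an approximation scheme for fixed $d$ with running time $2^{O(\eps^{-(d-1)/2}\log(1/\eps))}n^{O(1)}$.

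We determine the optimal dependence on $\eps$ for every fixed $d\ge3$, up to a constant factor in the exponent, under the Exponential Time Hypothesis (ETH). We give a deterministic $(1-\eps)$-approximation that runs in time $2^{O(\eps^{-(d-2)/2})}n^{O(1)}$ for all $k$ and $r$ and never exceeds the budget $r$. We also prove that time $2^{o(\eps^{-(d-2)/2})}n^{O(1)}$ is impossible under ETH, for every fixed $k$. Both bounds also hold for approximating the regret within an additive $\eps$. The algorithm rests on a separator lemma: the records of an optimal solution whose regions of preference cross a suitable hyperplane can be replaced by a set described by $O(\eps^{-(d-2)/2})$ bits.
\end{abstract}

\section{Introduction}

A database with many attributes is often shown to its users through a short list of records. A top-$k$ query produces such a list only after the user supplies a utility function. A skyline query needs no utility function, but gives no control over the length of the list. Regret Minimizing Sets (RMS) \cite{Nanongkai} fix the length $r$ and ask that every user with a linear utility function find a nearly optimal record in the list. In $k$-RMS \cite{Chester}, the benchmark is the user's $k$-th best record. The fraction of the benchmark that the list guarantees to every user is its happiness ratio, and one minus this fraction is its regret ratio.

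Luenam, Chen and Wong \cite{LCW} proved a dichotomy for the happiness ratio. If the dimensionality $d$ is part of the input, then approximating it within any factor is NP-hard (their Theorem 3.1). If $d$ is fixed, there is a polynomial time approximation scheme (their Theorem 4.1). Their scheme uses the fact that $O(\eps^{-(d-1)/2})$ records always achieve happiness $1-\eps$. For smaller $r$, it rounds the data and tries all subsets of size $r$, which takes time
\[
2^{O(\eps^{-(d-1)/2}\log(1/\eps))}\,n^{O(1)}.
\]
They left open whether computationally feasible schemes exist. To our knowledge, the power of $1/\eps$ in this exponent has not been improved since, and no matching lower bound was known.

In this paper we sharpen the dichotomy by finding the right power, which is $(d-2)/2$. Throughout, $d\ge3$ is fixed and hidden constants may depend on it.

\begin{enumerate}
\item We give a deterministic $(1-\eps)$-approximation for the happiness of $k$-RMS that runs in time $2^{O(\eps^{-(d-2)/2})}n^{O(1)}$, with $k$ and $r$ part of the input (Theorem~\ref{thm:upper}). If $k$ is fixed and $r\ge d$, it uses $O(n\eps^{-(d-1)})+2^{O(\eps^{-(d-2)/2})}$ arithmetic operations. For $d=3$, the exponent drops from $\eps^{-1}\log(1/\eps)$ to $\eps^{-1/2}$.

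\item We prove that, under the Exponential Time Hypothesis (ETH), no scheme runs in time $2^{o(\eps^{-(d-2)/2})}n^{O(1)}$. This holds for every fixed $k\ge1$, even if an additive error $\eps$ is allowed (Theorem~\ref{thm:lower}).

\item We deduce the accuracy that polynomial time can reach. The ratio $1-c(\log n)^{-2/(d-2)}$ is attainable for every constant $c>0$. Under ETH, the ratio $1-o((\log n)^{-2/(d-2)})$ is not (Corollaries~\ref{cor:lower} and~\ref{cor:upper}).
\end{enumerate}

The natural way to save a factor $\eps^{-1/2}$ in the exponent is to cut the space of utility functions by a hyperplane, on which $O(\eps^{-(d-2)/2})$ records satisfy all users. The difficulty is that a record used on the hyperplane may also serve users far from it. Two records that are interchangeable on the hyperplane need not be interchangeable in a solution, and the budget leaves no room to keep both. We handle this by describing each record through a cap of the optimal solution, refined one scale at a time. Each refinement costs a constant number of bits, which also removes the factor $\log(1/\eps)$.

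Section 2 reviews related work. Section 3 defines the problem and proves the lower bound. Section 4 proves the separator lemma and derives the approximation scheme. Section 5 concludes.

\section{Related Work}

\subsection{RMS and $k$-RMS Problems}

\paragraph{Exact Algorithms and Hardness}
Chester et al.\ \cite{Chester} solved $k$-RMS in polynomial time for $d=2$ and proved it NP-hard for unbounded $d$. Agarwal et al.\ \cite{Agarwal} (for $k\ge2$) and Cao et al.\ \cite{Cao} proved NP-hardness for $d=3$. Thus $d\ge3$ is the range in which an approximation scheme is needed.

\paragraph{Approximation Algorithms}
Methods based on $\eps$-kernels find $O(\eps^{-(d-1)/2})$ records with regret at most $\eps$ \cite{Agarwal,Cao}, and the Sphere algorithm \cite{Xie} has a guarantee of the same order. These are worst-case bounds, which do not compare the output with the best set for the given database. The hitting set algorithms of \cite{Agarwal,Kumar} do make this comparison, but may exceed the budget by a logarithmic factor. Bicriteria guarantees are also known under fairness constraints \cite{Zheng}. The work closest to ours is the scheme of \cite{LCW}, which respects the budget. We reuse its idea of rounding the dataset to a grid.

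\subsection{Geometric Techniques}

\paragraph{Caps and Separators}
Our count of caps in Lemma~\ref{lem:count} is a version, restricted to a hyperplane of directions, of the cap covering bound of Arya, da Fonseca and Mount \cite{AFM1}, which builds on \cite{BL}. Its proof uses the device of adding a point to its normal, due to Dudley \cite{Dudley} and to Bronshteyn and Ivanov \cite{BI}. A hierarchy of bounded degree over the caps of a known convex body was used for approximate membership queries in \cite{AFM2}. Our body is the unknown optimal solution, and we use such a hierarchy to encode a part of it. Guessing a separator of an unknown solution is a standard method in geometric optimization \cite{SW,MP}.

\paragraph{Lower Bounds}
Our reduction passes through grid tiling with inequalities, whose higher-dimensional form was used by Marx and Sidiropoulos \cite{MS}. Routing a formula through a cube to obtain a tight ETH bound is the idea of the cube wiring theorem of de Berg et al.\ \cite{deBerg}. We use the classical routing method for product networks \cite{AB}. Lemma~\ref{lem:tiling} combines these ideas, and we include its proof because we need a constant alphabet. The step specific to $k$-RMS is Lemma~\ref{lem:gap}.

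\section{$k$-RMS and Hardness of Approximation in Fixed Dimension}

In this section we define $k$-RMS and prove the lower bound on the running time of approximation schemes.

\subsection{Problem Definition}

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline
$D$, $n$ & The database and its size\\
$d$, $m$ & The number of attributes, and $m=d-1\ge2$\\
$R$, $r$ & A selected set and the budget\\
$p^j$ & The $j$-th coordinate of a record $p$\\
$h_R(w)$ & The best score in $R$ for the weight vector $w$\\
$h^{(k)}(w)$ & The $k$-th best score in $D$ for $w$\\
$e_j$, $[N]$ & The $j$-th unit vector, and $\{1,\dots,N\}$\\
$|x|$ & The Euclidean norm of a vector $x$\\
\hline
\end{tabular}
\end{table}

The input is a multiset $D$ of $n$ points with nonnegative rational coordinates in $\R^d$, and integers $k,r\in[n]$. The score of $p$ for a weight vector $w\in\R^d_{\ge0}$ is $p\cdot w$.

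\begin{defi}
For a nonempty $R\subseteq D$, the happiness ratio $\khapp(R)$ is the largest $\tau\in[0,1]$ such that $h_R(w)\ge\tau\,h^{(k)}(w)$ for all $w\in\R^d_{\ge0}$. The regret ratio is $\kreg(R)=1-\khapp(R)$.
\end{defi}

\begin{defi}
$\OPT$ is the maximum of $\khapp(R)$ over $|R|\le r$. A $(1-\eps)$-approximation is a set $R$ with $|R|\le r$ and $\khapp(R)\ge(1-\eps)\OPT$.
\end{defi}

This is the problem of \cite{LCW}, with a user whose benchmark is zero counted as satisfied. Adding points never lowers the happiness, so a smaller set can be padded to size $r$. Rescaling an attribute does not change the happiness, so we do not require coordinates in $[0,1]$. A $(1-\eps)$-approximation has additive error at most $\eps$ for both the happiness and the regret. Our running times count arithmetic operations on numbers of polynomial bit length.

\paragraph{Example}
Let $k=1$, $r=3$ and $D=\{e_1,e_2,e_3,(0.6,0.6,0.6)\}$. The three unit vectors have happiness $5/9$, attained at $w=(1,1,1)$. Any set of three points that includes the fourth point has happiness $0.6$, which is optimal.

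\subsection{ETH-Hardness of Approximating the Happiness}

By the sparsification lemma \cite{IPZ}, ETH implies that for some $c>0$ no deterministic algorithm decides 3-SAT instances with $M$ clauses in time $O(2^{cM})$. We use ETH only in this form.

\begin{theorem}\label{thm:lower}
Fix $d\ge3$ and $k\ge1$, and assume ETH. No algorithm, given $D$, $r$ and $\eps$, finds a set of at most $r$ points with happiness at least $\OPT-\eps$ in time $2^{o(\eps^{-(d-2)/2})}n^{O(1)}$. In particular, no $(1-\eps)$-approximation scheme runs in this time.
\end{theorem}

The proof uses an intermediate problem. An \emph{ordered tiling} instance with side $L\ge1$ and range $N\ge2$ consists of a nonempty set $S_c\subseteq\{-N,\dots,N\}^m$ for every $c\in\{0,\dots,L\}^m$, and a set $E$ of grid edges $(c,c+e_i)$. A solution chooses a label $a(c)\in S_c$ for every $c$ so that
\[
a_i(c)\ge a_i(c+e_i)\qquad\text{for all }(c,c+e_i)\in E.
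\]

\begin{lemma}\label{lem:tiling}
3-SAT with $M$ clauses reduces in polynomial time to ordered tiling with range $N=2^{6m}$ and side $L=O(M^{1/(m-1)})$.
\end{lemma}

\begin{proof}
\emph{Routing.} Every permutation $\pi$ of a finite product $A_1\times\dots\times A_m$ is a composition of $2m-1$ permutations that change only coordinate $1,2,\dots,m,\dots,2,1$, respectively. To see this by induction, write the product as $A_1\times A'$. Form a bipartite multigraph on two copies of $A'$, with one edge for each element $\omega$, joining the $A'$-parts of $\omega$ and $\pi(\omega)$. It is $|A_1|$-regular, so by K\H{o}nig's theorem it has a proper edge coloring with color set $A_1$. The first step replaces the first coordinate of $\omega$ by its color. The last step replaces the color by the first coordinate of $\pi(\omega)$. Between them, each color class undergoes a permutation of $A'$, and we apply the induction hypothesis to all classes in parallel.

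\emph{Values on lines.} Let $\Lambda=\lceil M^{1/(m-1)}\rceil$. By repeating literals and clauses, assume that the clauses are indexed by $u\in[\Lambda]^{m-1}$ and that each has three slots $(s,u)$, $s\in[3]$. Let $\pi$ be a permutation of the slots whose cycles are the sets of occurrences of the variables. Decompose it as above, $\pi=\pi_{2m-1}\circ\dots\circ\pi_1$. The formula is satisfiable if and only if there are bits $b_t(\omega)$, $0\le t\le2m-1$, such that $b_0$ satisfies every clause,
\[
b_t(\pi_t(\omega))=b_{t-1}(\omega)\quad\text{for all $t\ge1$ and $\omega$},\qquad\text{and}\qquad b_{2m-1}=b_0 .
\]
We store these bits on the axis-parallel lines of $[\Lambda]^m$. The vertical line $\{u\}\times[\Lambda]$ stores the $6m$ bits $b_t(s,u)$. If $\pi_t$ is a step that changes $u_j$, then the line in direction $e_j$ through $(u,u_j)$ stores copies of the three bits $b_{t-1}(s,u)$. This line determines $u$, so it stores at most $6m$ bits in total. It meets the vertical lines of both $(s,u)$ and $\pi_t(s,u)$, and we require its copy to agree with the corresponding bit on each.

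Every constraint now involves one line or two intersecting lines. We therefore obtain sets $\mathcal A_c\subseteq[N]^m$, $c\in[\Lambda]^m$, with the following property. The formula is satisfiable if and only if the lines can be given values in $[N]$ so that, for each $c$, the values of the $m$ lines through $c$ form a tuple in $\mathcal A_c$.

\emph{Inequalities.} Let $L=2\Lambda+2$, and let $i^+$ be the cyclic successor of $i$ in $[m]$. Replace the line through $c$ in direction $e_i$ by the boundary of the rectangle
\[
0\le x_i\le L,\qquad 2c_{i^+}\le x_{i^+}\le2c_{i^+}+1,\qquad x_j=2c_j\quad(j\ne i,i^+).
\]
Orient this cycle so that its side through $2c$ runs in direction $+e_i$. Let $E$ consist of the grid edges of all these cycles. Distinct parallel sides are vertex-disjoint. Indeed, distinct parallel long sides lie on distinct lines, and distinct parallel short sides are disjoint by construction. The fixed coordinates of a long side all lie in $[2,L-1]$, while a short side has a fixed coordinate equal to $0$ or $L$.

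On a side running in direction $\pm e_j$, call $\pm a_j(x)$ the \emph{signal} at the vertex $x$. The edge constraints say that signals never increase along a side. Define the sets $S_x$ by two requirements: the two signals at each corner of a rectangle agree, and $a(2c)\in\mathcal A_c$ for $c\in[\Lambda]^m$. In a solution, the signal is constant around each cycle, and these constants are valid values for the lines. Conversely, given valid values, set every signal to the value of its line and all remaining label entries to zero. This is consistent because parallel sides are disjoint. If some $S_x$ is empty, the formula is unsatisfiable and we output a fixed unsolvable instance instead.
\end{proof}

We next turn an ordered tiling instance into a family $F$ of affine functions on $\R^m$. Put
\[
\gamma=\frac1{8mN^2},\qquad \ell_z(x)=|x|^2-|x-z|^2=2z\cdot x-|z|^2 .
\]
Note that $\gamma mN\le1/16$ and $\gamma N\le1/32$. A \emph{site} is a point of $\{-1,\dots,2L+1\}^m$ with even coordinate sum. The family $F$ has three kinds of members.
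\begin{itemize}
\item A site $z=2c$ has, for each $a\in S_c$, the function $\ell_{z,a}(x)=\ell_z(x)+\gamma\,(N+a\cdot(x-z))$.
\item Every other site $z$ has the single function $\ell_z$.
\item Each edge $(c,c+e_i)\in E$ has the \emph{checker} $\chi_v=\ell_v-\frac34+\gamma N$, where $v=2c+e_i$.
\end{itemize}
Let $r$ be the number of sites. We say that $R\subseteq F$ \emph{encodes a solution} if it consists of one function of each site and the chosen labels solve the tiling instance. For a set $R$ of functions, write $f_R=\max_{\ell\in R}\ell$.

\begin{lemma}\label{lem:gap}
Let $R\subseteq F$ with $1\le|R|\le r$. If $R$ encodes a solution, then $f_F-f_R\le\frac14+\frac\gamma8$ on $\R^m$. Otherwise, $f_F-f_R\ge\frac14+\frac{3\gamma}8$ at some point of $[-1,2L+1]^m$.
\end{lemma}

\begin{proof}
Consider a checker at $v=2c+e_i$, and labels $a\in S_c$ and $a'\in S_{c+e_i}$. Let $\phi=\ell_v-1$, so that $\chi_v=\phi+\frac14+\gamma N$. At $x=v+y$ we have
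\begin{equation}\label{eq:local}
\begin{aligned}
\ell_{v\pm e_j}-\phi&=\pm2y_j\qquad(j\ne i),\\
\ell_{v-e_i,a}-\phi&=-2y_i+\gamma\,(N+a_i+a\cdot y),\\
\ell_{v+e_i,a'}-\phi&=2y_i+\gamma\,(N-a'_i+a'\cdot y).
\end{aligned}
\end{equation}

Suppose first that $R$ encodes a solution. We bound each unchosen function. For a checker, apply \eqref{eq:local} to the chosen labels and put $t=\|y\|_\infty$. If $t\ge\gamma N$, one of the expressions in \eqref{eq:local} is at least $2t-\gamma mNt\ge\gamma N$. If $t<\gamma N$, then since $a_i\ge a_i'$, the average of the last two expressions is at least $\gamma(N-mNt)\ge\gamma(N-\frac18)$. In both cases $\chi_v\le f_R+\frac14+\frac\gamma8$.

For an unchosen function $\ell_{z,b}$, put $y=x-z$ and $t=\|y\|_\infty$. If $t\le2$, it exceeds the chosen function of $z$ by at most $4\gamma mN\le\frac14$. If $t>2$, choose $i$ with $|y_i|=t$ and any $j\ne i$. Let $u=\pm e_i\pm e_j$, with signs matching those of $y$. Then $z+u$ is a site with a single function, and
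\[
\ell_{z+u}(x)-\ell_z(x)=2u\cdot y-2\ge t\ge\gamma\,(N+b\cdot y).
\]
Hence $\ell_{z,b}(x)\le f_R(x)$. This proves the first claim.

For the second claim, note that every function $\ell$ of a site $z$ satisfies
\begin{equation}\label{eq:far}
\ell(x)\le|x|^2-\tfrac78|x-z|^2\qquad\text{whenever }|x-z|\ge1 .
\end{equation}
Suppose that $R$ has no function of some site $z$. All other sites have squared distance at least $2$ from $z$, so their functions are at most $|z|^2-\frac74$ at $z$. Every checker is at most $|z|^2-\frac74+\gamma N$ there. As $f_F(z)\ge|z|^2$, we get $f_F(z)-f_R(z)\ge1$.

Otherwise, $R$ has exactly one function of each site and no checker. Some edge is violated, so its labels satisfy $a_i-a_i'\le-1$. Take $x=v+te_i$ with $t=\gamma(a_i+a_i')/4$, so that $|t|\le\gamma N/2\le1/64$. The expressions on the first line of \eqref{eq:local} vanish. Each of the other two is at most
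\[
\gamma\Big(N+\frac{a_i-a_i'}2+N|t|\Big)\le\gamma\Big(N-\frac38\Big).
\]
Every site other than the $2m$ neighbors of $v$ has distance at least $\sqrt3$ from $v$, and hence more than $1.7$ from $x$. By \eqref{eq:far}, its functions are below $|x|^2-2<\phi(x)$ at $x$. Thus $\chi_v(x)-f_R(x)\ge\frac14+\frac{3\gamma}8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a formula with $M$ clauses, construct $F$ as above. Then $N$ and $\gamma$ are constants and $|F|=\Theta(L^m)$. Let $s_d=(-1,\dots,-1)$ and $s_j=s_d+m(2L+2)e_j$ for $j\in[m]$. The simplex with vertices $s_1,\dots,s_d$ contains $[-1,2L+1]^m$. Choose an integer $B=\Theta(L^2)$ that bounds $|\ell|$ on this simplex for all $\ell\in F$, and put $\xi=\gamma/16$. For each $\ell\in F$, let $D$ contain $k$ copies of the point $p_\ell$ with
\[
p_\ell^j=1+\xi\,\ell(s_j)/B\qquad(j\in[d]).
\]
The copies ensure $h^{(k)}=h^{(1)}$, as in \cite{LCW}. If $\|w\|_1=1$ and $x=\sum_jw_js_j$, then $p_\ell\cdot w=1+\xi\ell(x)/B$, which lies in $[1-\xi,1+\xi]$. By Lemma~\ref{lem:gap}, a set of at most $r$ points has regret
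\[
\text{at most }\ \frac\xi B\cdot\frac{1/4+\gamma/8}{1-\xi}\ \text{ if it encodes a solution,}\qquad
\text{at least }\ \frac\xi B\cdot\frac{1/4+3\gamma/8}{1+\xi}\ \text{ otherwise.}
\]
These bounds differ by at least $\frac\xi B(\frac\gamma4-\frac{3\xi}2)$, which exceeds $\eps:=\xi\gamma/(8B)=\Theta(L^{-2})$. So a set with happiness at least $\OPT-\eps$ encodes a solution if and only if the formula is satisfiable.

The instance has size polynomial in $M$, its coordinates have $O(\log n)$ bits, and $\eps^{-(d-2)/2}=\Theta(L^{m-1})=O(M)$. An algorithm as in the theorem would decide 3-SAT in time $2^{o(M)}$.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $d\ge3$ and $k\ge1$. For some $c>0$, approximating the happiness within $1-cn^{-2/(d-1)}$ is NP-hard. Under ETH, no polynomial time algorithm achieves the ratio $1-o((\log n)^{-2/(d-2)})$.
\end{corollary}

\begin{proof}
The first claim holds because $n=\Theta(L^{d-1})$ and $\eps=\Theta(L^{-2})$ above. For the second, fix any $\sigma>0$ and add further copies of a point until $n=\lceil2^{\sigma M}\rceil$, which is possible for large $M$. This does not change $h^{(k)}$. The error of the assumed algorithm is $o(M^{-2/(d-2)})$, which is below $\eps$ for large $M$. It therefore decides 3-SAT in time $2^{O(\sigma M)}$ for every $\sigma>0$, contradicting ETH.
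\end{proof}

\section{Separators and the Polynomial Time Approximation Scheme}

We now match Theorem~\ref{thm:lower}. We first construct separators for a maximum of affine functions, then use them to solve a covering problem, and finally reduce $k$-RMS to that problem. In this section we write
\[
\lambda=\frac{d-2}2\ge\frac12,\qquad I=[0,1]^m .
\]
A \emph{body} is a compact convex subset of $\R^d$ with nonempty interior. We use two classical facts (see \cite{Schneider}).
\begin{itemize}
\item \textbf{John's theorem.} Every body has an affine image that contains the unit ball and lies in the concentric ball of radius $d$.
\item \textbf{Minkowski's centroid inequality.} Let $V$ be a compact convex set of dimension $j$, with centroid $c$ in its affine hull. If $\psi$ is affine and nonnegative on $V$, then $\psi\le(j+1)\psi(c)$ on $V$.
\end{itemize}

\subsection{A Net of Convex Bodies}

For a body $K$ and $\alpha\ge1$, let $K^{[\alpha]}=K+\frac{\alpha-1}2(K-K)$. For every linear functional $u$, the interval $u(K^{[\alpha]})$ is $u(K)$ stretched by the factor $\alpha$ about its midpoint. A body is determined by these intervals, so $(K^{[\alpha]})^{[\alpha']}=K^{[\alpha\alpha']}$. The operation also preserves inclusions. It follows that
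\[
\rho(K,K')=\min\{\log_2\alpha:\ \alpha\ge1,\ K\subseteq K'^{[\alpha]},\ K'\subseteq K^{[\alpha]}\}
\]
is a metric on bodies. It is invariant under invertible affine maps.

\begin{lemma}\label{lem:pack}
For each $t\ge0$ there is a number $\beta(t)$, depending only on $t$ and $d$, with the following property. Any family of bodies with pairwise distances greater than $1$ has at most $\beta(t)$ members within distance $t$ of a given body $K$.
\end{lemma}

\begin{proof}
Put $K$ in the position given by John's theorem, and let $\alpha=2^t$. A body within distance $t$ of $K$ lies in the ball of radius $\alpha d$ and has width at least $2/\alpha$ in every direction. If two such bodies have Hausdorff distance at most $1/\alpha$, then comparing their intervals for each unit functional shows that their $\rho$-distance is at most $1$. The lemma follows because the nonempty compact subsets of a ball are totally bounded in the Hausdorff metric.
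\end{proof}

\begin{lemma}\label{lem:net}
Let $c_1=1+\lceil\log_2(3d+3)\rceil$. Given an integer $Q\ge2$, one can compute in time $Q^{O(1)}$ a family $\cN$ of simplices, with pairwise distances greater than $1$, such that the following holds. Every body $K\subseteq[-Q,Q]^d$ that contains an axis-parallel cube of side $1/Q$ is within distance $c_1$ of a member of $\cN$.
\end{lemma}

\begin{proof}
Let $G=\frac1{4Q}\Z^d\cap[-Q,Q]^d$. Among the full-dimensional simplices with vertices in $G$, greedily choose a maximal family $\cN$ with pairwise distances greater than $1$. Comparing the distance of two simplices with a fixed integer takes a constant number of linear programs of constant size.

Let $z$ be the center of the cube in $K$, and let $K'=\operatorname{conv}(K\cap G)$. By convexity, $\frac12(K+z)+[-\frac1{4Q},\frac1{4Q}]^d\subseteq K$. So every point of $\frac12(K+z)$ lies in a grid cube contained in $K$, and hence in $K'$. In particular $z\in K'$, and $K\subseteq2K'-z\subseteq K'^{[3]}$.

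Let $T$ be a simplex of maximum volume with vertices in $K\cap G$. By maximality, the barycentric coordinates of each point of $K\cap G$ with respect to $T$ lie in $[-1,1]$. Their absolute values sum to at most $d+1$, so $K'\subseteq T^{[d+1]}$. Thus $T\subseteq K\subseteq T^{[3d+3]}$, and $T$ is within distance $1$ of a member of $\cN$.
\end{proof}

\subsection{Caps and Separators}

We identify an affine function $x\mapsto a\cdot x+b$ on $\R^m$ with the point $(a,b)\in\R^d$, and call it \emph{admissible} if $a\in[-1,1]^m$. Let $O$ be a finite nonempty set of admissible functions, and let $f=f_O$ be their maximum. For $x\in I$ and $\delta>0$, define the \emph{cap}
\[
K_\delta(x)=\{\ell:\ \nabla\ell\in[-2,2]^m,\ \ \ell\le f\text{ on }I,\ \ \ell(x)\ge f(x)-\delta\}.
\]
It is closed and convex, and its members satisfy $|\ell(0)|\le|f(0)|+3m+\delta$. It contains every $p\in O$ with $p(x)=f(x)$. For $\delta\le1$ it also contains the cube of side $\delta/d$ centered at the function $p-\delta/2$. So all caps are bodies.

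The \emph{cell} of $p\in O$ is the compact convex set $V_p=\{x\in I:p(x)=f(x)\}$. If it is nonempty, let $c_p$ be its centroid and let $V_p'=\frac12(V_p+c_p)\subseteq V_p$.

\begin{lemma}\label{lem:caps}
Let $x,y\in I$, $\delta>0$ and $\alpha\ge1$.
\begin{enumerate}
\item[(a)] $\rho(K_\delta(x),K_{2\delta}(x))\le2$.
\item[(b)] If $K_\delta(x)\subseteq K_{\alpha\delta}(y)$ and $K_\delta(y)\subseteq K_{\alpha\delta}(x)$, then $\rho(K_\delta(x),K_\delta(y))\le\log_2(2\alpha)$.
\item[(c)] If $x\in V_p$, then $K_\delta(c_p)\subseteq K_{d\delta}(x)$.
\item[(d)] If $x\in V_p'$, then $\rho(K_\delta(x),K_\delta(c_p))\le\log_2(2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $q\in O$ with $q(x)=f(x)$. If $\ell\in K_{\alpha\delta}(x)$, then $q+(\ell-q)/\alpha\in K_\delta(x)$. Hence
\[
K_{\alpha\delta}(x)\subseteq q+\alpha\,(K_\delta(x)-q)\subseteq K_\delta(x)^{[2\alpha-1]},
\]
which gives (a) and (b). If $\ell\le f$ on $I$, then $\psi=f-\ell$ is affine and nonnegative on $V_p$. The centroid inequality gives $\psi\le d\,\psi(c_p)$ on $V_p$, which is (c). On $V_p'$ we also have $\psi\ge\frac12\psi(c_p)$, so $K_\delta(x)\subseteq K_{2\delta}(c_p)$ for $x\in V'_p$. Now (d) follows from (b) and (c).
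\end{proof}

Part (c) says that any function in the cap at the centroid can replace $p$ on its entire cell, however long that cell is. We next show that a hyperplane carries few essentially different caps. Write $H_{i,t}=\{x\in I:x_i=t\}$.

\begin{lemma}\label{lem:count}
For $0<\delta\le1$, the set $H_{i,t}$ can be partitioned into $O(\delta^{-\lambda})$ classes such that $\rho(K_\delta(x),K_\delta(y))\le\log_2(6d+6)$ whenever $x$ and $y$ are in the same class.
\end{lemma}

\begin{proof}
Let $z_x$ be the centroid of $K_\delta(x)$, viewed as an affine function, and let $a_x$ be its gradient. Let $\Phi(x)\in[-2,3]^{d-2}$ be $x+a_x$ with the $i$-th coordinate deleted. Partition $[-2,3]^{d-2}$ into $O(\delta^{-\lambda})$ boxes of diameter at most $2\sqrt\delta$, and classify $x$ by the box that contains $\Phi(x)$. For $x,y$ in one class,
\[
(f-z_x)(y)+(f-z_y)(x)=(f-z_x)(x)+(f-z_y)(y)+(a_y-a_x)\cdot(y-x).
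\]
The first two terms on the right are at most $\delta$ each. Since $x_i=y_i$, the $i$-th coordinate contributes nothing to the third. By the inequality $u\cdot v\le\frac14|u+v|^2$, that term is at most $\frac14|\Phi(y)-\Phi(x)|^2\le\delta$. Both terms on the left are nonnegative, so each is at most $3\delta$.

The map $\ell\mapsto f(y)-\ell(y)$ is affine and nonnegative on $K_\delta(x)$, and is at most $3\delta$ at its centroid. Hence $K_\delta(x)\subseteq K_{3(d+1)\delta}(y)$. The same holds with $x$ and $y$ exchanged, and Lemma~\ref{lem:caps}(b) applies.
\end{proof}

We can now prove the separator lemma. The list that it produces does not depend on $O$.

\begin{lemma}\label{lem:sep}
There is an integer $C\ge2m$, depending only on $d$, with the following property. Let $F$ be a finite set of admissible functions with $|p(0)|\le B$ for all $p\in F$, where $B\ge2$. Let $\delta=2^{-J}$ for an integer $J\ge0$. One can list $(B/\delta)^{O(1)}2^{O(\delta^{-\lambda})}$ subsets of $F$, in time $|F|$ times a bound of the same form, such that the following holds.

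For every nonempty $O\subseteq F$ and every $i\in[m]$, there are $t\in[\frac13,\frac23]$ and a listed set $S$ such that, with $O_t=\{p\in O:V_p\cap H_{i,t}\ne\emptyset\}$:
\begin{enumerate}
\item[(a)] $|S|\le|O_t|$;
\item[(b)] for each $p\in O_t$, some $q\in S$ satisfies $q\ge p-C\delta$ on all of $V_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute $\cN$ by Lemma~\ref{lem:net} with $Q=\lceil B+3d+d/\delta\rceil$. For the analysis, fix $O$ and $i$, and ignore functions with empty cells. For $p\in O$ and $0\le j\le J$, choose $T_j(p)\in\cN$ within distance $c_1$ of $K_{2^{-j}}(c_p)$. For $t\in[0,1]$, define
\[
\cT_j(t)=\{T_j(p):V_p\cap H_{i,t}\ne\emptyset\},\qquad
\cT'_j(t)=\{T_j(p):V'_p\cap H_{i,t}\ne\emptyset\}.
\]

\emph{Choosing the hyperplane.} By Lemma~\ref{lem:caps}(d), each member of $\cT_j'(t)$ is within distance $O(1)$ of a cap $K_{2^{-j}}(x)$ with $x\in H_{i,t}$. Lemmas~\ref{lem:count} and~\ref{lem:pack} therefore give $|\cT'_j(t)|=O(2^{\lambda j})$ for every $t$.

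Fix $j$ and $T\in\cN$. Let $W_T=\{t:T\in\cT_j(t)\}$ and $W'_T=\{t:T\in\cT'_j(t)\}$. These are the unions, over all $p$ with $T_j(p)=T$, of the projections of $V_p$ and of $V_p'$ to the $i$-th axis. The projection of $V'_p$ is a subinterval of that of $V_p$, of half the length. Hence $W_T$ is covered if each component of $W'_T$ is stretched by a factor $3$ about its midpoint. So the measure of $W_T$ is at most three times that of $W_T'$. Summing over $T$ gives
\[
\int_0^1|\cT_j(t)|\,dt\le3\int_0^1|\cT_j'(t)|\,dt=O(2^{\lambda j}).
\]
These bounds form a geometric series, so the integral of $\delta^{-\lambda}|\cT_0(t)|+\sum_j|\cT_j(t)|$ is $O(\delta^{-\lambda})$. Thus, for an integer $c_2$ depending only on $d$, some $t\in[\frac13,\frac23]$ satisfies
\begin{equation}\label{eq:small}
|\cT_0(t)|\le c_2,\qquad\sum_{j=0}^J|\cT_j(t)|\le c_2\,\delta^{-\lambda}.
\end{equation}

\emph{Encoding the simplices.} Call two members of $\cN$, possibly equal, \emph{neighbors} if their distance is at most $2c_1+2$. By Lemma~\ref{lem:pack}, each member has at most $\Delta=\beta(2c_1+2)$ neighbors. By Lemma~\ref{lem:caps}(a), $T_j(p)$ is a neighbor of $T_{j-1}(p)$. So once $\cT_{j-1}(t)$ is known, $\cT_j(t)$ is specified by one bit for each neighbor of a member of $\cT_{j-1}(t)$, taken in a fixed order. By \eqref{eq:small}, $\cT_J(t)$ is determined by at most $c_2$ members of $\cN$ and a string of $\lceil\Delta c_2\delta^{-\lambda}\rceil$ bits. The algorithm decodes all such descriptions. It ignores unused bits, and discards a description if the bits run out.

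\emph{Choosing the functions.} Let $A=2^{c_1}$. For each $T\in\cN$, let $q(T)$ be the first member of $F$ that lies in $T^{[A]}$, if there is one. For each decoded final family $\cT$, list the set of all defined $q(T)$ with $T\in\cT$. The number of sets and the running time are as claimed.

Let $S$ be the set listed for $\cT_J(t)$. Then $|S|\le|\cT_J(t)|\le|O_t|$. For $p\in O_t$, put $T=T_J(p)$ and $K=K_\delta(c_p)$. We have
\[
p\in K\subseteq T^{[A]}\subseteq K^{[A^2]},
\]
so $q=q(T)$ is defined and lies in $K^{[A^2]}$. Let $x\in V_p$. Evaluation at $x$ is a linear functional. By Lemma~\ref{lem:caps}(c), it maps $K$ to an interval of length at most $d\delta$. It therefore maps $K^{[A^2]}$ to an interval of length at most $dA^2\delta$, which contains both $p(x)$ and $q(x)$. This proves (b) with $C=dA^2$.
\end{proof}

\subsection{Covering Demands}

Let $F$ be a set of admissible functions with $|p(0)|\le1$, let $X\subseteq I$ be a finite set of \emph{demands}, and let $g:X\to\mathbb Q$. Fix $0<\eta\le1/2$. A set of functions \emph{covers} a demand $x$ if one of them has value at least $g(x)$ at $x$. It \emph{nearly covers} $x$ if one of them has value at least $g(x)-\eta$. Assume that $F$ covers all demands. For $Y\subseteq X$, let $\opt(Y)$ be the smallest size of a subset of $F$ that covers $Y$. Put $\theta=\eta/C$.

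\begin{algorithm}[ht]
\caption{\textsc{Cover}$(Y)$}\label{alg:cover}
\begin{algorithmic}[1]
\If{$Y=\emptyset$} \Return $\emptyset$ \EndIf
\State Let $v$ be the lowest corner of the bounding box of $Y$. Let $s$ be the length of a longest side of this box, and $i$ its direction.
\If{$s\le\theta$} pick $y\in Y$ and \Return $\{q\}$, where $q\in F$ maximizes $q(y)$ \EndIf
\State Let $\delta$ be the largest power of $2$ that is at most $\theta/s$.
\State Apply Lemma~\ref{lem:sep} to the functions $x\mapsto p(v+sx)/s$, $p\in F$, with $B=d/\theta$.
\For{each listed set $S$, viewed as a subset of $F$}
\State Let $Y'$ be the set of demands in $Y$ that $S$ does not nearly cover.
\For{each distinct set $Y_-=\{x\in Y':x_i<v_i+st\}$ with $t\in[\frac13,\frac23]$}
\State Form the candidate $S\cup\textsc{Cover}(Y_-)\cup\textsc{Cover}(Y'\setminus Y_-)$.
\EndFor
\EndFor
\State \Return a smallest candidate
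\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
\textsc{Cover}$(X)$ returns at most $\opt(X)$ functions that nearly cover $X$. If $|F|$ and $|X|$ are $O(\eta^{-d})$, it runs in time $2^{O(\eta^{-\lambda})}$.
\end{lemma}

\begin{proof}
The rescaled functions have the same gradients as the original ones, and their values at $0$ have absolute value at most $d/s\le B$. So Lemma~\ref{lem:sep} applies.

We first bound the time. Along a branch of the recursion the bounding boxes are nested, and each step shortens a longest side to at most $2/3$ of its length. Hence $s\le(2/3)^{\lfloor j/m\rfloor}$ at depth $j$, and the depth is $O(\log(1/\eta))$. The inner loop has at most $|X|+1$ iterations. So both the number of recursive calls and the other work of one call are at most $\eta^{-O(1)}2^{O((s/\eta)^\lambda)}$. Multiplying over all depths, the logarithm of the total time is
\[
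O\Big(\log^2(1/\eta)+\eta^{-\lambda}\sum_{j\ge0}(2/3)^{\lambda\lfloor j/m\rfloor}\Big)=O(\eta^{-\lambda}).
\]

We prove by induction on the recursion that \textsc{Cover}$(Y)$ nearly covers $Y$ and has size at most $\opt(Y)$. This is clear for $Y=\emptyset$. If $s\le\theta$ and $p\in F$ covers $x\in Y$, then
\[
q(x)\ge q(y)-ms\ge p(y)-ms\ge p(x)-2ms\ge g(x)-\eta,
\]
and $\opt(Y)\ge1$.

In the remaining case, every candidate nearly covers $Y$ by induction. Let $O$ be a smallest cover of $Y$, with cells taken in the cube $v+sI\supseteq Y$. Take $t$ and $S$ from Lemma~\ref{lem:sep}. Each $x\in Y$ lies in the cell of some $p\in O$, and then $p(x)=f_O(x)\ge g(x)$. If $p\in O_t$, then $S$ nearly covers $x$, because $Cs\delta\le\eta$. Otherwise the cell of $p$, being convex, lies strictly on one side of the hyperplane $x_i=v_i+st$. Hence $Y_-$ and $Y'\setminus Y_-$ are covered by disjoint subsets of $O\setminus O_t$. By induction, the corresponding candidate has size at most $|O_t|+|O\setminus O_t|=\opt(Y)$.
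\end{proof}

Every recursive call uses the original thresholds $g$, so the error does not grow with the depth.

\subsection{Polynomial Time Approximation Scheme}

It remains to turn the additive error of Lemma~\ref{lem:cover} into a relative one. When $k>1$, the benchmark may be far below the best score, so scaling by the largest values in $D$ does not suffice. We instead guess the scale of an optimal solution in each attribute. For $Z\subseteq[d]$, let $\one_Z$ be its indicator vector, and let $w_Z$ be $w$ with all entries outside $Z$ set to zero.

\paragraph{Approximation Scheme}
Let $\eta=1/\lceil4d^2/\eps\rceil$. The candidate values of attribute $j$ are its $k$ largest values in $D$ if $r\ge d$, and all its values if $r<d$. Perform Steps 1--3 for every vector $\nu=(\nu_1,\dots,\nu_d)$ of candidate values.

\begin{enumerate}
\item \textbf{Scaling.} Let $Z=\{j:\nu_j>0\}$ and $D_\nu=\{p\in D:p\le\nu\}$. Rescale the attributes in $Z$ so that $\nu=\one_Z$. Call a point of $D$ \emph{external} if it has a positive coordinate outside $Z$. Skip $\nu$ if $Z$ or $D_\nu$ is empty, or if at least $k$ points are external. For $w\ge0$ supported on $Z$, let $\hat h(w)$ be the $k$-th best score in $D$ when external points receive the score $+\infty$. Let $\tau_0=\min\{1,d/\hat h(\one_Z)\}$, where $d/0=+\infty$.

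\item \textbf{Dataset reduction.} Round each coordinate of each point of $D_\nu$ up to a multiple of $\eta$. Keep one original point for each distinct rounded point $\bar p$. Let $F$ consist of the functions
\[
\ell_{\bar p}(x)=\bar p^{\,d}+\sum_{j=1}^m(\bar p^{\,j}-\bar p^{\,d})\,x_j .
\]

\item \textbf{Covering.} Let $U$ be the set of nonnegative vectors supported on $Z$ whose entries are multiples of $\eta$ and whose largest entry is $1$. For $u\in U$, let the demand $x(u)$ consist of the first $m$ entries of $u/\|u\|_1$. For each $\tau\in\{\eta\tau_0,2\eta\tau_0,\dots,\tau_0\}$, set
\[
\Gamma(u)=\max\{1/d,\ \tau\hat h(u)\},\qquad g(x(u))=\Gamma(u)/\|u\|_1 .
\]
If $F$ covers all demands, run \textsc{Cover}. If it returns at most $r$ functions, record $\tau$ together with the corresponding original points.

\item \textbf{Output.} After all $\nu$ have been tried, return a recorded set with the largest $\tau$. If nothing was recorded, return any $r$ points.
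\end{enumerate}

\begin{theorem}\label{thm:upper}
Fix $d\ge3$. For all $k,r\in[n]$ and $0<\eps<1$, the scheme returns a $(1-\eps)$-approximation for the happiness of $k$-RMS. It runs in time
\[
\kappa^d\Big(O\big(n\eps^{-(d-1)}\big)+2^{O(\eps^{-(d-2)/2})}\Big),
\]
where $\kappa=k$ if $r\ge d$, and $\kappa=n$ otherwise.
\end{theorem}

\begin{proof}
The functions in $F$ are admissible and have $|\ell_{\bar p}(0)|\le1$. The demands $x(u)$ are distinct, and $\bar p\cdot u=\|u\|_1\,\ell_{\bar p}(x(u))$. There are at most $\kappa^d$ vectors $\nu$. For each, $|F|=O(\eta^{-d})$ and $|U|=O(\eta^{-(d-1)})$, and each value $\hat h(u)$ takes $O(n)$ time by selection. The running time now follows from Lemma~\ref{lem:cover}.

For a vector $\nu$ that is not skipped, $\hat h$ is finite, monotone and positively homogeneous. For every $w\ge0$ and $R\subseteq D_\nu$, we have $h^{(k)}(w)\le\hat h(w_Z)$ and $h_R(w)=h_R(w_Z)$. Call $w\ge0$ \emph{normalized} if it is supported on $Z$ and its largest entry is $1$. Then, for $\sigma\in[0,1]$,
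\begin{equation}\label{eq:enough}
h_R(w)\ge\sigma\hat h(w)\text{ for all normalized }w\quad\Longrightarrow\quad\khapp(R)\ge\sigma .
\end{equation}

\emph{Every recorded set is good.} Let $R$ be recorded with $\tau$. Let $w$ be normalized, and round its entries up to get $u\in U$. The error of \textsc{Cover}, the rounding of the points and the rounding of $w$ each cost at most $d\eta$ in score. Since $\Gamma(u)\ge1/d$,
\[
h_R(w)\ge\Gamma(u)-3d\eta\ge(1-3d^2\eta)\,\Gamma(u)\ge(1-3d^2\eta)\,\tau\hat h(w).
\]
By \eqref{eq:enough}, $\khapp(R)\ge(1-3d^2\eta)\tau$.

\emph{A large $\tau$ is recorded.} We may assume that $\OPT>0$ and that $h^{(k)}$ is not identically zero, since otherwise every nonempty set of at most $r$ points is optimal. Let $R^*$ be optimal, and let $\mu_j=h_{R^*}(e_j)$. We claim that some candidate vector $\nu$ satisfies
\[
\nu_j/d\le\mu_j\le\nu_j\qquad\text{for all }j .
\]
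If $r<d$, take $\nu=\mu$. If $r\ge d$, then a set with one maximizer of each attribute has happiness at least $1/d$. Hence $\OPT\ge1/d$ and $\mu_j\ge h^{(k)}(e_j)/d$. So $\nu_j=\max\{\mu_j,h^{(k)}(e_j)\}$ works, and it is one of the $k$ largest values of attribute $j$.

For this $\nu$, we have $R^*\subseteq D_\nu$ and $Z\ne\emptyset$. All points of $R^*$ score zero for the weight vector $\one_{[d]\setminus Z}$, while external points have positive scores. As $\OPT>0$, fewer than $k$ points are external, and $\nu$ is not skipped. For $w$ supported on $Z$, we have $\hat h(w)=\lim_{T\to\infty}h^{(k)}(w+T\one_{[d]\setminus Z})$. Therefore every normalized $w$ satisfies
\begin{equation}\label{eq:opt}
h_{R^*}(w)\ge\OPT\cdot\hat h(w)\qquad\text{and}\qquad h_{R^*}(w)\ge1/d .
\end{equation}
Since $h_{R^*}(\one_Z)\le d$, the first inequality gives $\OPT\le\tau_0$. Since $1/d\ge(\tau_0/d^2)\hat h(\one_Z)\ge(\tau_0/d^2)\hat h(w)$, the second inequality and \eqref{eq:enough} give $\OPT\ge\tau_0/d^2$. So Step 3 tries a value $\tau$ with
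\[
(1-d^2\eta)\OPT\le\tau\le\OPT .
\]
For this $\tau$, by \eqref{eq:opt}, the rounded points of $R^*$ cover all demands. By Lemma~\ref{lem:cover}, a set is recorded with $\tau$. The output thus has happiness at least $(1-3d^2\eta)(1-d^2\eta)\OPT\ge(1-\eps)\OPT$.
\end{proof}

The returned set also has regret at most $\eps$ above the optimal regret. Theorem~\ref{thm:lower} allows additive error, so the dependence on $\eps$ is tight under ETH for this objective as well.

\begin{corollary}\label{cor:upper}
For every fixed $d\ge3$ and $c>0$, the happiness of $k$-RMS can be approximated within $1-c(\log n)^{-2/(d-2)}$ in polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\eps=\min\{1/2,\ c(\log n)^{-2/(d-2)}\}$. Then $\eps^{-(d-2)/2}=O(\log n)$.
\end{proof}

\section{Conclusion and Future Work}

For every fixed $d\ge3$, the happiness of $k$-RMS can be approximated within $1-\eps$ in time $2^{O(\eps^{-(d-2)/2})}n^{O(1)}$, and under ETH the exponent is optimal up to a constant factor. Under ETH, this settles how the running time of a scheme for the problem of \cite{LCW} must grow with the accuracy.

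Our constants grow quickly with $d$, and we make no claim that the scheme is practical. It remains open to determine how the constant in the exponent depends on $d$, and whether the factor $k^d$ in the running time can be removed.

\begin{thebibliography}{99}

\bibitem{Agarwal} P.~K. Agarwal, N. Kumar, S. Sintos and S. Suri. Efficient algorithms for $k$-regret minimizing sets. In \emph{SEA}, 2017. arXiv:1702.01446.

\bibitem{AB} F. Annexstein and M. Baumslag. A unified approach to off-line permutation routing on parallel networks. In \emph{SPAA}, 1990.

\bibitem{AFM1} S. Arya, G.~D. da Fonseca and D.~M. Mount. On the combinatorial complexity of approximating polytopes. \emph{Discrete Comput. Geom.} 58, 2017. arXiv:1604.01175.

\bibitem{AFM2} S. Arya, G.~D. da Fonseca and D.~M. Mount. Optimal approximate polytope membership. In \emph{SODA}, 2017. arXiv:1612.01696.

\bibitem{BL} I. B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.

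\bibitem{deBerg} M. de Berg, H.~L. Bodlaender, S. Kisfaludi-Bak, D. Marx and T.~C. van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM J. Comput.} 49, 2020.

\bibitem{BI} E.~M. Bronshteyn and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.

\bibitem{Cao} W. Cao, J. Li, H. Wang, K. Wang, R. Wang, R.~C.-W. Wong and W. Zhan. $k$-Regret minimizing set: efficient algorithms and hardness. In \emph{ICDT}, 2017.

\bibitem{Chester} S. Chester, A. Thomo, S. Venkatesh and S. Whitesides. Computing $k$-regret minimizing sets. \emph{PVLDB} 7, 2014.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.

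\bibitem{Kumar} N. Kumar and S. Sintos. Faster approximation algorithm for the $k$-regret minimizing set and related problems. In \emph{ALENEX}, 2018.

\bibitem{LCW} P. Luenam, Y.~P. Chen and R.~C.-W. Wong. Approximating regret minimizing sets: a happiness perspective. arXiv:2102.03578, 2021.

\bibitem{MP} D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In \emph{ESA}, 2015.

\bibitem{MS} D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In \emph{SoCG}, 2014.

\bibitem{Nanongkai} D. Nanongkai, A. Das Sarma, A. Lall, R.~J. Lipton and J. Xu. Regret-minimizing representative databases. \emph{PVLDB} 3, 2010.

\bibitem{Schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

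\bibitem{SW} W.~D. Smith and N.~C. Wormald. Geometric separator theorems and applications. In \emph{FOCS}, 1998.

\bibitem{Xie} M. Xie, R.~C.-W. Wong, J. Li, C. Long and A. Lall. Efficient $k$-regret query algorithm with restriction-free bound for any dimensionality. In \emph{SIGMOD}, 2018.

\bibitem{Zheng} J. Zheng, Y. Ma, W. Ma, Y. Wang and X. Wang. Happiness maximizing sets under group fairness constraints. arXiv:2208.06553, 2022.

\end{thebibliography}

\end{document}
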